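# Meta-learning mixed linear regression in one pass needs $dk^2$ examples or $kd^2$ bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many small regression tasks can be pooled when their parameters take only $k$ values in $\mathbb R^d$. Kong, Somani, Song, Kakade and Oh estimate the span of these values from $\tilde O(dk^2)$ examples, and ask whether so many are necessary. We show that the answer depends on memory. For Gaussian data, constant separation, tasks of size $k^{o(1)}$ and $2k\le d\le\mathrm{poly}(k)$, every one-pass learner with $d^2k^{1-\eta}$ bits needs $dk^{2-\eta}$ examples, for each fixed $\eta>0$. The bound is unconditional, allows unlimited computation, and extends to few-shot prediction. Both exponents are optimal: $\tilde O(d^2)$ bits suffice with $\tilde O(dk^2)$ examples, and $\tilde O(dk)$ examples suffice with $\tilde O(kd^2)$ bits.

## 1 Introduction

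A task with a handful of examples cannot be learned alone, so meta-learning shares examples across tasks. Kong et al. (2020a) study this for a mixture of $k$ linear regressions in dimension $d$. Their method spends $\tilde O(dk^2)$ examples from small ("light") tasks on estimating the span of the regression vectors. It then clusters a few larger ("heavy") tasks inside that span.

The model has only about $dk$ parameters, and their discussion leaves open whether the extra factor $k$ is needed. Later algorithms reduce the demand for heavy tasks but keep this factor (Kong et al., 2020b; Jain et al., 2023). We will see that it has no purely statistical explanation once tasks have logarithmic size. A lower bound must therefore limit some other resource.

We limit memory. The spectral estimator reads each task once and keeps one $d\times d$ matrix. We prove that its sample complexity is essentially optimal, even against one-pass learners with almost $k$ times as much memory.

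**Corollary 1.1** (of Theorems 1 and 2, informal). *Let $2k\le d\le \mathrm{poly}(k)$ and let tasks have polylogarithmic size, at least $C\log k$. Assume Gaussian data, constant separation and weights $\Omega(1/k)$. The number of examples needed to estimate the span in one pass with $S$ bits is*
$$
\begin{cases}dk^{2\pm o(1)}&\text{if }\ \tilde\Omega(d^2)\le S\le d^2k^{1-\Omega(1)},\\ \tilde O(dk)&\text{if }\ S=\tilde\Omega(kd^2).\end{cases}
$$

Extra memory thus gives no polynomial saving until it can hold about $dk$ raw examples. To our knowledge, earlier memory–sample lower bounds for Gaussian regression and Gaussian mixtures stop at $O(d^2)$ bits. Section 6 gives the comparison.

## 2 Problem formulation and notations

### 2.1 Linear regression with a discrete prior

The meta-parameter is $\theta=(w_j,s_j,p_j)_{j\in[k]}$. A task $z=(X,y)$ of size $t$ picks a component $j$ with probability $p_j$. The matrix $X\in\mathbb R^{t\times d}$ has independent standard Gaussian entries, and $y\sim\mathcal N(Xw_j,s_j^2I_t)$. Let $\Theta$ be the class with
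$$\|w_j\|^2+s_j^2\le1,\qquad \|w_i-w_j\|\ge\tfrac12\ \ (i\ne j),\qquad p_j\ge\tfrac1{2k}.$$
It lies within the model of Kong et al. (2020a), so lower bounds for $\Theta$ apply there.

### 2.2 One-pass learners

A learner with $S$ bits reads independent tasks $Z_1,\dots,Z_n$. Starting from a fixed $M_0$, it computes $M_i\in\{0,1\}^S$ from $(i,M_{i-1},Z_i)$, and its output from $M_n$. These maps are arbitrary measurable functions. They may also depend on a random seed and on *advice*, which consists of independent examples whose components are revealed. Neither is charged to memory.

**Notations.** All objects may depend on $d$, and $d\to\infty$. A quantity is *negligible* if it is $d^{-\omega(1)}$. An event holds with overwhelming probability (*w.o.p.*) if its complement has negligible probability. Our statements hold for arbitrary sequences of objects, hence uniformly, so we may take polynomial union bounds. We write $\|\cdot\|$ for Euclidean and operator norms, and $\log_+=\max(\log,0)$.

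## 3 Construction

Let $\pi=\mathcal N(0,I_d/d)$. Draw $u_2,\dots,u_k$ independently from $\pi$ conditioned on $1-d^{-1/3}\le\|u\|\le1$, and set
$$
(w_1,s_1^2,p_1)=\big(0,1,\tfrac12\big),\qquad (w_j,s_j^2,p_j)=\Big(\frac{u_j}{\sqrt2},\ \frac12,\ \frac1{2(k-1)}\Big)\quad(j\ge2).\tag{1}
$$
For $k\le d$ the $u_j$ are nearly orthogonal in pairs, so $\theta\in\Theta$ w.o.p.

### 3.1 Intuitions behind the construction

Fix $j\ge2$ and reveal the tasks of all components other than $1$ and $j$. What remains is a stream of noise in which a fraction $p=1/k$ of the tasks depend on $u_j$. A learner has two natural strategies.

**Averaging.** Low-degree statistics give about $p^2$ nats per task. Collecting $d$ nats takes about $d/p^2$ tasks.

**Storing.** A stored task costs about $d$ bits and is relevant with probability $p$. Collecting $d$ relevant tasks takes about $d^2/p$ bits.

We show that every learner is limited to the sum of these two gains. The difficulty is that the strategies might reinforce each other. A rough estimate obtained by averaging could help choose the tasks to store, and these could improve the estimate. Lemma 5.5 rules this out.

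## 4 Main results

### 4.1 Meta-learning

**Theorem 1** (Lower bound). *Fix $\eta\in(0,1)$ and $C_0>1$. Let $2k\le d\le k^{C_0}$ and $t=k^{o(1)}$, and draw $\theta$ from (1). Consider a one-pass learner with at most*
$$dk^{2-\eta}\ \text{tasks},\qquad d^2k^{1-\eta}\ \text{bits},\qquad dk^{-\eta}\ \text{advice examples per component}.$$
*If it outputs $U\in\mathbb R^{d\times k'}$ with orthonormal columns, then w.o.p.*
$$\|U^\top w_j\|\le\big(\sqrt{k'/d}+o(1)\big)\|w_j\|\qquad\text{for all }j\ge2.$$
*In particular, for $k'=k$ we have $\|(UU^\top-I)w_j\|\ge\frac12-o(1)$ for all $j\geq2$.*

Up to the $o(1)$ term, a random subspace does as well. By averaging, each learner fails with probability $1-o(1)$ on some fixed $\theta\in\Theta$.

**Theorem 2** (Upper bound). *Fix $\epsilon\in(0,1/10]$ and let $3\le k\le d$. There is a one-pass learner that uses $O(dk)$ tasks of size $O(\log k)$, no advice, and $O(kd^2\log k\log d)$ bits, and that for every $\theta\in\Theta$ recovers $w_1,\dots,w_k$ within $\epsilon$, up to order, with probability $1-e^{-d}$.*

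This learner uses exhaustive search. Its role is to show that the memory exponent in Theorem 1 is optimal.

**Remark 4.1** (Dependency in the light tasks). Algorithm 2 of Kong et al. (2020a) runs in one pass, and rounding its running sum leaves $O(d^2\log d)$ bits. By their Lemma 5.1 it achieves $\max_j\|(UU^\top-I)w_j\|\le\epsilon$ on $\Theta$ from $\tilde O(dk^2)$ examples, for constant $\epsilon$ and $2\le t<d$. So the sample exponent in Theorem 1 is optimal too.

**Remark 4.2** (Dependency in the heavy tasks). The proof for component $j$ limits only the advice from $j$. By Markov's inequality, each fixed $w_j$, $j\ge2$, is therefore still missed with probability $1-o(1)$ if the advice is replaced by heavy tasks of any sizes with $dk^{1-2\eta}$ examples in total. This covers the $\tilde O(k^2)$ heavy examples of Kong et al. (2020a) when $d\ge k^{1+3\eta}$.

### 4.2 Prediction

**Theorem 3** (Prediction). *In the setting of Theorem 1, give the learner $\tau\le dk^{-\eta}$ examples of a new task after its pass, free of memory charge. For a test example $(x,y)$ of that task, every prediction $\hat y$ satisfies $\mathbb E(\hat y-y)^2\ge1-o(1)$.*

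Predicting zero has risk at most $1$. After successful meta-learning, $O(\log k)$ examples bring the risk arbitrarily close to the noise level $3/4$ (Kong et al., 2020a, Theorem 2).

## 5 Details of the analysis

We state the steps here and prove them in Appendix A.

### 5.1 The two-component stream

Fix $\beta\in(0,1/45]$, put $D=d^\beta$, and assume $t=d^{o(1)}$ and $1/d\le p\le D^{-4}$. Set
$$
N=\frac{d}{p^2D^{45}},\quad S=\frac{d^2}{pD^{45}},\quad \gamma=\frac d{D^{17}},\quad A=\frac d{D^{18}},\quad \kappa=\frac d{D^{20}},\quad n_0=\Big\lfloor\frac A{pD}\Big\rfloor,\quad Y=t\log^2d .
$$
Let $Q$ be the law of $(X,y)$ with all entries independent and standard Gaussian. Let $L_\lambda(K,y)$ be the density of $\mathcal N(\lambda K,(1-\lambda^2)I_t)$ relative to $\mathcal N(0,I_t)$, evaluated at $y$. Put
$$L=L_{1/\sqrt2},\qquad \ell=1-p+pL.$$
For a function $F(K,y)$, write $F_u(z)=F(Xu,y)$. Given $u$, which always satisfies $\|u\|\le1$, tasks are independent with law $P_u=\ell_uQ$.

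A task is *typical* if $\|y\|^2\le Y$ and $\|XX^\top/d-I\|\le d^{-1/3}$. The same definition applies to a stack of $O(1)$ tasks. Typicality holds w.o.p. under $Q$ and $P_u$, and $\|y\|^2\le Y$ implies $L,\ell\le e^Y$.

An *algorithm* is a deterministic learner with at most $S$ bits and no advice. For its final state $M$, let $\Lambda=P_u(M)/Q(M)$ be the ratio of the probabilities of reaching $M$ under the two laws. A length $n$ is *safe* if, for every constant $C$ and all large $d$,
$$\mathbb P[\log\Lambda>A]\le d^{-C}$$
for all algorithms reading at most $n$ tasks and all priors $\nu\le e^{C\gamma}\pi$ on the unit ball.

**Proposition 5.1.** *$N$ is safe.*

We prove this by an induction that multiplies the safe length by $D$ at each step.

### 5.2 Hidden vectors

Call a law $\nu$ on the unit ball *diffuse* if $\nu\le e^{O(\gamma)}\pi$. Say that $u$ is *hidden from* $O$ if there are a probability measure $\sigma$ and an event $\Omega$ holding w.o.p. such that
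$$\mathbb P[\Omega,\ u\in du,\ O\in do]\le e^{O(\gamma)}\pi(du)\,\sigma(do).\tag{2}$$
Then $u$ is also hidden from every function of $O$. Moreover, after conditioning on any subevent of $\Omega$ of probability $d^{-O(1)}$, the law of $u$ given $O$ is diffuse w.o.p. Indeed, the density of $O$ relative to $\sigma$ is below $e^{-\gamma}$ with probability at most $e^{-\gamma}$.

For a constant $m$, let $L^{\le m}$ be the degree-$m$ Taylor polynomial of $\lambda\mapsto L_\lambda$ at zero, evaluated at $1/\sqrt2$. Define
$$g=(L^{\le m}-1)\,\mathbf 1\{|L^{\le m}-1|\le D\},\qquad G=1+pg,\qquad h=L-1-g,$$
so that $\ell=G+ph$. A *weak task* has law proportional to $G_uQ$. A *noisy copy* is $\tilde u=u+\mathcal N(0,I_d/\gamma)$, with independent noise.

**Lemma 5.2** (Adding observations). *The length $n_0$ is safe. If $u$ is hidden from $O$, it stays hidden when any one of the following is appended, using data independent of $O$ given $u$:*

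1. *a noisy copy, or one bit whose law depends arbitrarily on $(u,O)$;*
2. *at most $n_0$ tasks from $P_u$, or at most $A$ examples with regression vector $u/\sqrt2$ and noise variance $1/2$;*
3. *at most $N$ weak tasks;*
4. *the final state of an algorithm, chosen according to $O$, on at most $\lceil D\rceil n'$ tasks from $P_u$, where $n'$ is safe.*

### 5.3 Accounting for information

The next lemma charges each task for its information and refunds the part that the final state has not used.

**Lemma 5.3.** *Let $\mathcal A$ be an event of positive probability, determined by $(u,Z_1,\dots,Z_n)$, on which all tasks are typical. Let primes denote conditioning on $\mathcal A$, and put $R_i=(M_{i-1},M_n)$. Then*
$$\mathbb E'\log\Lambda\le2\log\frac1{\mathbb P[\mathcal A]}+\sum_{i=1}^n\Big(\mathbb E'\log\ell_u(Z_i)-I'(u;Z_i\mid R_i)\Big).$$

### 5.4 Test functions

We bound the refund from below with a test function. The natural choice is $\ell/G$, but it fails when the memory shifts the mean of $Xu$. In that case we test for the shift itself. For $V\in\mathbb R^{t\times d}$, write $\mathbf e=V\tilde u/\|V\tilde u\|$ and define, using the first case that applies,
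$$
\phi_V(u,\tilde u,z)=\begin{cases}1&\text{if }\|V(\tilde u-u)\|>\frac1{4D},\\[2pt] \ell_u(z)/G_u(z)&\text{if }\|V\tilde u\|\le\frac1D,\\[2pt] \exp\Big(\frac1{8D^2}-\frac{\langle\mathbf e,Xu\rangle}{4D}\Big)&\text{otherwise.}\end{cases}\tag{3}
$$
Here $G$ uses $m=\lceil2/\beta\rceil$.

**Lemma 5.4.** *For every diffuse $\nu$ there is a set $\mathcal B$ of typical tasks with $Q(\mathcal B)\le e^{-\kappa}$, and a measurable map $z\mapsto V(z)$ on the other typical tasks, such that $\|V(z)\|_F^2\le8\kappa$ and*
$$\int\mathbb E_{\tilde u}\,\phi_{V(z)}(u,\tilde u,z)\,\nu(du)\le1+p^2D^3.$$

### 5.5 No selection

Even with hindsight, the algorithm cannot pick out the informative tasks of a block.

**Lemma 5.5.** *Let $n'$ be safe, and run an algorithm on $n\le\min(N,\lceil D\rceil n')$ tasks under a diffuse prior. Fix a block $J=\{b+1,\dots,b'\}\subseteq[n]$ of size at most $n_0$, and let $O=(M_b,Z_J,M_n,\tilde u)$. Let $a_i\in[-1,1]$, $i\in J$, be functions of $O$, of which $|a|$ are nonzero. Then w.o.p.*
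$$\sum_{i\in J}a_i\log_+\ell_u(Z_i)\le D(1+p|a|),\qquad \sum_{i\in J}a_i(X_iu)_l\le\frac{|a|}{D^2}+D^4\quad(l\in[t]).$$

## 6 Related Work

| Reference | Light examples | Bits for the subspace step | Outcome |
|---|---|---|---|
| Kong et al. (2020a) | $\tilde O(dk^2)$ | $\tilde O(d^2)$ | succeeds |
| Theorem 2 | $\tilde O(dk)$ | $\tilde O(kd^2)$ | succeeds |
| Theorem 1 | $dk^{2-\eta}$ | $d^2k^{1-\eta}$ | impossible in one pass |

**Mixed linear regression.** Kong et al. (2020b), Jain et al. (2023) and Diakonikolas et al. (2025) give algorithms for smaller, heterogeneous or corrupted batches. Cao, Qi and Wang learn Gaussian-design mixtures with a common noise level in total variation, in polynomial time. We know of no earlier unconditional lower bound near $dk^2$ for tasks large enough that $\tilde O(dk)$ examples suffice statistically.

**Memory–sample lower bounds.** Raz (2016) proved a quadratic memory bound for parities, and Garg, Raz and Tal (2018) extended it to two-source extractors. For parities with label bias $\varepsilon$, Garg et al. (2021) obtained $\Omega(d^2/\varepsilon)$ bits, recently improved to the optimal $\Omega(d^2/\varepsilon^2)$ in [LPN]. Regression lacks the extractor property because of its low-degree signal.

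For Gaussian regression, Sharan, Sidford and Valiant (2019) and OpenAI (2026) bound the cost of high precision with $O(d^2)$ bits. The paper [HDS] studies Gaussian mixtures with subquadratic memory. Dudeja and Hsu (2024) and Garg et al. (2026) give trade-offs for other planted problems.

**Techniques.** Exceptional sets combined with a union bound over states come from the work of Raz and of Garg, Raz and Tal. Conditioning on an earlier state follows Braverman, Garg and Woodruff (2020). Measuring a drop in mutual information follows Hadar et al. (2019). Hybrid arguments for streams appear in Garg, Kothari and Raz (2020). The shift of inner products on large rectangles is familiar from Chakrabarti and Regev (2012), and $L^{\le m}$ is a low-degree likelihood ratio (Hopkins, 2018). Our proofs use only standard concentration and information inequalities.

## 7 Discussion

For one-pass learners, the cost $dk^2$ is necessary up to $k^{o(1)}$ factors until memory reaches about $kd^2$ bits. Three cases remain open. We do not handle several passes. We do not obtain the sharp dependence on $t$ when $t$ is a power of $k$. Finally, (1) uses a pure-noise component to mask the others, so it does not settle the subclass with equal weights and equal noise levels.

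# Appendix

## A Proof of Theorem 1

Take $\beta=\eta/(45C_0)$ and $p=1/k$. Then $D^{45}\le k^\eta$, so the learner has at most $N$ tasks, $S$ bits and $A$ advice examples per component.

Fix $j\ge2$. Condition on the seed, on the vectors and advice of the other components, and on the positions and contents of all tasks from components other than $1$ and $j$. These are independent of $u_j$, whose prior is diffuse. The remaining tasks are independent draws from $P_{u_j}$, since $p_j/(p_1+p_j)=1/k$.

Let $O$ consist of the advice from $j$ and the final state. By Proposition 5.1 and Lemma 5.2, $u_j$ is hidden from $O$. For each fixed $U$, Gaussian concentration gives
$$\pi\big\{u:\|U^\top u\|>\sqrt{k'/d}+1/D\big\}\le e^{-d/(2D^2)}.$$
Since $\gamma=o(d/D^2)$, inequality (2) shows that $\|U(O)^\top u_j\|\le\sqrt{k'/d}+1/D$ w.o.p. A union bound over $j$ finishes the proof. ∎

### A.1 Proof of Proposition 5.1

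The length $n_0$ is safe and $N\le d^3$. It therefore suffices to show that $\min(N,\lceil D\rceil n')$ is safe whenever $n'$ is, and to repeat this a constant number of times.

Suppose this fails. Along a subsequence, some diffuse prior and some algorithm reading $n\le\min(N,\lceil D\rceil n')$ tasks have $\mathbb P[\log\Lambda>A]\ge d^{-O(1)}$.

**Conditioning.** Two applications of Lemma 5.2(4) show that $u$ is hidden from each $R_i$, with witnessing events $\Omega_i$. By (6) below and Markov's inequality, w.o.p.
$$\sum_i\log G_u(Z_i)\le2Np^2D+D=o(A).\tag{4}$$
Let $\mathcal A$ be the event that $\log\Lambda>A$, all tasks are typical, all $\Omega_i$ hold, and (4) holds. Then $\mathbb P[\mathcal A]\ge d^{-O(1)}$, so events holding w.o.p. under $\mathbb P$ do so under $\mathbb P'=\mathbb P[\,\cdot\mid\mathcal A]$. The noise $\tilde u-u$ remains independent under $\mathbb P'$.

**Choosing the tests.** Under $\mathbb P'$, the law of $u$ given $R_i$ is diffuse w.o.p. For each such value of $R_i$, Lemma 5.4 supplies a set $\mathcal B_i(R_i)$ and matrices $V_i=V_i(R_i,Z_i)$. For other values, put $\mathcal B_i=\emptyset$ and leave $V_i$ undefined. Let $\phi_i=\phi_{V_i}(u,\tilde u,Z_i)$ where $V_i$ is defined, and $\phi_i=1$ elsewhere.

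The Donsker–Varadhan inequality, applied given $(R_i,Z_i)$, and Jensen's inequality over $\tilde u$ yield
$$I'(u;Z_i\mid R_i)\ge\mathbb E'\log\phi_i-p^2D^3.$$
Since $Np^2D^3=o(A)$, Lemma 5.3 gives
$$A\le o(A)+\mathbb E'\Sigma,\qquad \Sigma:=\sum_i\log\frac{\ell_u(Z_i)}{\phi_i}.$$
On $\mathcal A$ we have $|\Sigma|\le d^{O(1)}$. So a contradiction follows if $\Sigma\le o(A)$ w.o.p. under $\mathbb P'$.

**Splitting the sum.** Call $i$ *stored* if $Z_i\in\mathcal B_i(R_i)$, and *shifted* if $V_i$ is defined and $\|V_i\tilde u\|>1/D$. The first case of (3) has probability $e^{-\Omega(D)}$, because $\|V_i\|_F^2/\gamma\le8D^{-3}$. Using $|\log G|\le2pD$, we get w.o.p.
$$
\Sigma\le\sum_i\log G_u(Z_i)+\sum_{\text{stored or shifted}}\big(\log_+\ell_u(Z_i)+2pD\big)+\sum_{\text{shifted}}\Big(\frac{\langle\mathbf e_i,X_iu\rangle}{4D}-\frac1{8D^2}\Big).
$$

Cut $[n]$ into consecutive blocks of length $n_0$, the last possibly shorter. Within a block, both properties and the vectors $\mathbf e_i$ are functions of the variable $O$ in Lemma 5.5. Apply that lemma to the two indicators, and to each coordinate of $\mathbf e_i\mathbf 1\{i\text{ shifted}\}$. A block with $n_{\rm st}$ stored and $n_{\rm sh}$ shifted indices contributes to the last two sums at most
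$$
2D+3pD(n_{\rm st}+n_{\rm sh})+\frac t{4D}\Big(\frac{n_{\rm sh}}{D^2}+D^4\Big)-\frac{n_{\rm sh}}{8D^2}\ \le\ D^4+3pD\,n_{\rm st},
$$
where we used $p\le D^{-4}$ and $t=o(D)$. Since $p\ge1/d$, there are at most $1+2d/D^{26}$ blocks. The terms $D^4$ therefore sum to $o(A)$.

**Counting stored tasks.** Fix a possible final state $v$. Under $\mathbb P$, given $u$ and the past, the event $Z_i\in\mathcal B_i(M_{i-1},v)$ has probability at most $e^{Y-\kappa}$. A union bound over $v$ and over sets of indices shows that more than $2S/\kappa$ indices are stored with probability at most
$$2^S(Ne^{Y-\kappa})^{2S/\kappa}\le(2/e)^S.$$
Thus stored tasks contribute at most $6pDS/\kappa=6d/D^{24}=o(A)$ w.o.p. Together with (4), this is the required contradiction. ∎

### A.2 Two Gaussian estimates

Put $\delta=D^{-7}$. For a function $F$ on $\mathbb R^T\times\mathbb R^T$, with $\xi\sim\mathcal N(0,I_T)$, define
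$$
\bar F(x,y)=\mathbb E\,F(x+\sqrt{1-\delta}\,\xi,\,y),\qquad \|F\|_\vartheta=\sup_{x\in\mathbb R^T,\ \|y\|^2\le Y}|\bar F(x,y)|\,e^{-\|x\|^2/\vartheta^2}.
$$
This seminorm increases with $\vartheta$. If $|F|\le F'$, then $\|F\|_\vartheta\le\|F'\|_\vartheta$. It is submultiplicative for products over disjoint sets of coordinates.

**Lemma A.1.** *For each constant $m$,*
$$\|L\|_{1/D}=O(1),\qquad\|h\|_{1/D}=O(D^{-m/2}).\tag{5}$$
*Moreover, uniformly in $\|u\|\le1$, the mean $\mathbb E_Qg_u$ is negligible and*
$$\mathbb E_{P_u}G_u\le1+2p^2D.\tag{6}$$

*Proof.* Gaussian convolution gives
$$\bar L_\lambda(x,y)=(1-\lambda^2\delta)^{-t/2}\exp\frac{2\lambda\langle y,x\rangle-\lambda^2\|x\|^2-\lambda^2\delta\|y\|^2}{2(1-\lambda^2\delta)}.$$
The right side is analytic in the complex disc $|\lambda|\le\sqrt D$. There the prefactor is $1+o(1)$. For $\|y\|^2\le Y$ the exponent has modulus at most
$$2\sqrt{DY}\|x\|+D\|x\|^2+1\le2+D^2\|x\|^2.$$
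This bounds $\|L\|_{1/D}$. Taylor coefficients at zero commute with the convolution, so Cauchy's estimates give $\|L-L^{\le m}\|_{1/D}=O(D^{-m/2})$.

By Mehler's formula, the coefficient of $\lambda^j$ in $L_\lambda$ is $\sum_{|\alpha|=j}\mathrm{He}_\alpha(K)\mathrm{He}_\alpha(y)/\alpha!$. Hence
$$|L^{\le m}|\le C_m\big(t(1+\|K\|)(1+\|y\|)\big)^m.$$
For every constant $q$, the truncation error satisfies
$$|L^{\le m}-1-g|\le D^{-q}|L^{\le m}-1|^{q+1}.$$
Its seminorm and its $L^1(Q)$ norm are thus at most $d^{o(1)}D^{-q}$, so both are negligible. This proves (5).

Since $\mathbb E_yL_\lambda=1$ for all $\lambda\in(-1,1)$, we have $\mathbb E_yL^{\le m}=1$, and so $\mathbb E_Qg_u$ is negligible. Finally,
$$\mathbb E_{P_u}G_u=1+p(1-p)\mathbb E_Qg_u+p^2\mathbb E_Q[L_ug_u],$$
and $|g|\le D$ gives (6). ∎

**Lemma A.2.** *Let $\mu$ be a law on typical pairs $(X,y)$ with $T=O(t)$ rows. Suppose $\|V\|_F^2\le8\kappa$ and*
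$$\mathbb E_\mu e^{\langle B,X-V\rangle}\le e^{\|B\|_F^2}\quad\text{for all }B\in\mathbb R^{T\times d}.\tag{7}$$
*Let $\vartheta\ge D^{-3}$, and let $\nu\le e^{O(\gamma)}\pi$ be a sub-probability measure on $\mathcal W=\{u:\|Vu\|\le2\vartheta\}$. If $|\chi|\le1$, and $|F|\le e^D$ whenever $\|y\|^2\le Y$, then*
$$\Big|\iint\chi(z)F_u(z)\,\nu(du)\,\mu(dz)\Big|\le e^{10}\|F\|_\vartheta\int|\chi|\,d\mu+e^{1-D}.$$

*Proof.* Let $\Psi(u)=\int\chi F_u\,d\mu$, and let $r\sim d/D^{16}$ be an even integer. As $\gamma=o(r)$, Hölder's inequality bounds the left side by $e\,(\int_{\mathcal W}\Psi^rd\pi)^{1/r}$. For independent $z_1,\dots,z_r\sim\mu$,
$$\int_{\mathcal W}\Psi^rd\pi=\mathbb E\Big[\prod_j\chi(z_j)\int_{\mathcal W}\prod_jF(X_ju,y_j)\,\pi(du)\Big].\tag{8}$$

Stack the matrices $(X_j-V)/\sqrt d$ into $H\in\mathbb R^{rT\times d}$, and let $\Pi$ project onto the row space of $V$. We claim that, except with probability $e^{-\Omega(\delta^2d)}$,
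$$\|HH^\top-I\|\le\delta/2,\qquad\|H\Pi\|^2\le\delta/2.\tag{9}$$
Fix a unit vector $a=(a_1,\dots,a_r)\in(\mathbb R^T)^r$ and put $v_j=(X_j-V)^\top a_j/\sqrt d$. Typicality and the bound on $V$ give $\|v_j\|^2=(1+O(D^{-10}))\|a_j\|^2$. We have
$$\|H^\top a\|^2=\sum_j\|v_j\|^2+2\sum_j\langle v_j,\ v_1+\dots+v_{j-1}\rangle.$$
The last term is a martingale. Stop it when its absolute value first exceeds $\delta/8$. Until then the partial sums of the $v_j$ have squared norm at most $2$. By (7), the increments are conditionally sub-Gaussian with total variance proxy $O(1/d)$. So it stops with probability $e^{-\Omega(\delta^2d)}$.

Condition (7) gives the same probability bound for $a^\top Hv>\delta/8$, for each unit $v$ in the row space of $V$. Take $1/4$-nets for $a$ and $v$. They contain at most $9^{(r+1)T}$ pairs, and $\delta^2d\sim rD^2\gg rT$. This proves (9).

Assume (9), and let $u\sim\pi$. The vector $\sqrt d\,H(I-\Pi)u$ is independent of $\Pi u$ and has covariance at least $(1-\delta)I$. Jointly with $Vu$, we can therefore represent
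$$X_ju=Vu+\zeta_j+\sqrt{1-\delta}\,\xi_j.$$
Here $\xi$ is standard Gaussian and independent of $(Vu,\zeta)$, while $\zeta$ is centered Gaussian with covariance at most $2\delta I$. Integrating $\xi$ first bounds the absolute value of the inner integral in (8) by
$$\|F\|_\vartheta^r\,e^{8r}\,\mathbb Ee^{2\|\zeta\|^2/\vartheta^2}\le\|F\|_\vartheta^r\,e^{8r}(1-8/D)^{-rT/2}\le(e^9\|F\|_\vartheta)^r.$$
Failure of (9) contributes at most $e^{rD-\Omega(rD^2)}\le e^{-rD}$ to (8). So (8) is at most $(e^9\|F\|_\vartheta\int|\chi|d\mu)^r+e^{-rD}$, and we take $r$-th roots. ∎

The standard Gaussian law conditioned on typicality satisfies (7) with $V=0$. Indeed, symmetry in $X$ gives
$$\mathbb E_\mu e^{\langle B,X\rangle}=\mathbb E_\mu\cosh\langle B,X\rangle\le1+2\big(e^{\|B\|_F^2/2}-1\big)\le e^{\|B\|_F^2}.$$
Apply Lemma A.2 to this law with $F=h$, $\vartheta=1/D$ and $\chi=\operatorname{sign}\int h_u\,d\nu$. Atypical tasks and the normalization of $G_u$ contribute negligibly, so we obtain the following.

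**Corollary A.3.** *If $u$ has a diffuse law, then the marginal laws of a task from $P_u$ and of a weak task are within total variation distance $O(D^{-m/2})$.*

### A.3 Proof of Lemma 5.2

It suffices to find a reference law, depending only on $O$, against which the new observation has log-likelihood ratio $O(\gamma)$ w.o.p. We then intersect $\Omega$ with this event in (2).

**Item 1.** For a bit, use the uniform law. For $\tilde u$, use $\mathcal N(0,I/\gamma)$. The log-ratio then has law $\mathcal N(\gamma\|u\|^2/2,\gamma\|u\|^2)$.

**Item 2.** Use standard Gaussian data as the reference. One example has log-ratio at most $1+y^2/2$, and $A$ such terms sum to $O(A)$ w.o.p. For tasks, put $f=\min(\log_+\ell,Y)$. Since $f\le pL$ and $\ell\le1+pL$,
$$f\ell\le(1+Y)pL.\tag{10}$$
Thus $n_0\mathbb E_{P_u}f_u=o(A)$. Chernoff's bound and typicality show that $\sum_i\log\ell_u(Z_i)\le A/2$ w.o.p. This also proves that $n_0$ is safe, because
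$$P_u\Big[\Lambda>e^A,\ \prod_i\ell_u(Z_i)\le e^{A/2}\Big]\le e^{A/2}Q[\Lambda>e^A]\le e^{-A/2}.$$

**Item 3.** Under its own law, the density of a weak task relative to $Q$ has mean $\mathbb E_QG_u^2/(\mathbb E_QG_u)^2\le1+2p^2D^2$. By Markov's inequality, the total log-ratio is at most $2Np^2D^2+D\le A$ w.o.p.

**Item 4.** For each constant $C$, all large $d$, and every algorithm of length at most $n'$, the set
$$\{u:\|u\|\le1,\ P_u[\log\Lambda>A]>d^{-C}\}$$
has $\pi$-measure at most $e^{-C\gamma}$. Otherwise, conditioning $\pi$ on it would contradict safety.

Suppose (2) holds with factor $e^a$, and append the final state of such an algorithm. With its law under $Q$ as the reference, (2) now holds with factor $e^{a+A}$, at an additional failure probability of at most $d^{-C}+e^{a-C\gamma}$. Split the run into $\lceil D\rceil$ such pieces. The exponent grows by at most $2\gamma$ in total, and $C$ can be arbitrarily large. ∎

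### A.4 Proof of Lemma 5.3

Write $M=M_n$ and $\mathsf D=\mathrm{KL}(\mathbb P'\|\mathbb P)=\log(1/\mathbb P[\mathcal A])$. Conditional divergences below are averaged under $\mathbb P'$. Nonnegativity of divergence gives
$$\mathbb E'\log\Lambda\le\mathbb E'\log\frac{\mathbb P'(M\mid u)}{Q(M)}=I'(u;M)+\mathrm{KL}(\mathbb P'_M\|Q_M).$$
By data processing at each step, the last term is at most $\sum_i\mathrm{KL}(\mathbb P'_{Z_i|M_{i-1}}\|Q)$.

Let $T_i=(M_{i-1},Z_i)$. Expanding $I'(u;M,Z_i\mid M_{i-1})$ in two ways gives
$$I'(u;M\mid M_{i-1})=I'(u;M\mid T_i)+I'(u;Z_i\mid M_{i-1})-I'(u;Z_i\mid R_i).$$
Since $T_i$ determines $M_i$,
$$I'(u;M\mid T_i)\le I'(u,T_i;M\mid M_i)=I'(u;M\mid M_i)+I'(T_i;M\mid u,M_i).$$

Under $\mathbb P$, the law of $T_i$ given $(u,M,T_{i+1},\dots,T_n)$ depends only on $(u,M_i)$. The chain rule for $\mathsf D$ in the order $(u,M),T_n,\dots,T_1$ therefore gives
$$\mathsf D\ge\sum_i\mathrm{KL}\big(\mathbb P'_{T_i|u,M,T_{>i}}\,\big\|\,\mathbb P_{T_i|u,M_i}\big)\ge\sum_iI'(T_i;M\mid u,M_i).$$
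Telescoping from $M_0$ to $M_n$ now yields
$$\mathbb E'\log\Lambda\le\mathsf D+\sum_i\Big(\mathrm{KL}(\mathbb P'_{Z_i|u,M_{i-1}}\|Q)-I'(u;Z_i\mid R_i)\Big).$$
The divergence in the sum equals $\mathbb E'\log\ell_u(Z_i)+\mathrm{KL}(\mathbb P'_{Z_i|u,M_{i-1}}\|P_u)$. By convexity and the forward chain rule, these last divergences sum to at most $\mathsf D$. ∎

### A.5 Proof of Lemma 5.4

Let $E$ be any set of typical tasks with $Q(E)>e^{-\kappa}$. We find one $V$ that works on a subset of $E$ of positive measure. This suffices: take a countable union of such subsets with maximal measure, and let $\mathcal B$ be the remaining typical tasks.

Let $Q_B$ be $Q$ with the mean of $X$ moved to $B$. Choose $B_0$ to maximize $Q_B(E)e^{-\|B\|_F^2/2}$. Comparison with $B=0$ gives $\|B_0\|_F^2\le2\kappa$. Put $\mu=Q_{B_0}(\cdot\mid E)$ and $V=2B_0$. Maximality gives
$$\mathbb E_\mu e^{\langle B,X-B_0\rangle-\|B\|_F^2/2}=\frac{Q_{B_0+B}(E)}{Q_{B_0}(E)}\le e^{\langle B,B_0\rangle+\|B\|_F^2/2},$$
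which is (7).

We bound the mean of $\phi_V-1$ when $u\sim\nu$ and, independently, $z\sim\mu$. The case in (3) depends only on $(u,\tilde u)$. The first case contributes zero.

In the third case, $\langle\mathbf e,Vu\rangle\ge3/(4D)$. Taking $B=-\mathbf eu^\top/(4D)$ in (7) gives
$$\mathbb E_\mu\phi_V\le\exp\Big(\frac1{8D^2}-\frac3{16D^2}+\frac1{16D^2}\Big)=1.$$

In the second case, $\|Vu\|\le2/D$. Since $G\ge1/2$,
$$\ell/G-1=ph-p^2hg/G\le F:=ph+2p^2D(L+1+D).$$
By (5) and $D^{-m/2}\le1/d\le p$, we have $\|F\|_{1/D}=O(p^2D^2)$. Apply Lemma A.2 with $\chi=1$ and the sub-probability law of $u$ in this case. The contribution is $O(p^2D^2)$.

The overall mean of $\phi_V$ is thus below $1+p^2D^3$. So the desired inequality holds on a set of positive $\mu$-measure, which has positive $Q$-measure. ∎

### A.6 Proof of Lemma 5.5

Let $f$ be either $\min(\log_+\ell,Y)$ or the coordinate $K_l$ clipped to $[-Y,Y]$. W.o.p. no clipping occurs. Set $(c_1,c_2)=(p,p)$ in the first case and $(D^{-3},1)$ in the second, and set $c_j=c_2$ for $j>2$. Then
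$$\|f^j\ell\|_{D^{-3}}=O(Y^jc_j).\tag{11}$$
In the first case this follows from (10) and (5). In the second, $f$ is odd and 1-Lipschitz, so $|\bar f(x,y)|\le\|x\|$ and $\|f\ell\|_{D^{-3}}\le D^{-3}+O(pY)$. For $j\ge2$, use $|f^j\ell|\le Y^j\ell$.

Fix an even constant $q$, a set $I\subseteq J$, and exponents $j_i\ge1$, $i\in I$, summing to $q$. Put $F=\prod_{i\in I}f_u(Z_i)^{j_i}$. We claim that every function $\chi(O)\in[-1,1]$ satisfies
$$\mathbb E[\chi F]\le C_qY^q\Big(\prod_{i\in I}c_{j_i}\Big)\mathbb E|\chi|+\text{negligible}.\tag{12}$$

**Replacing the future.** Let $\varsigma$ be a random sign with conditional mean $F/Y^q$. For $b'\le i\le n$, let $\mathcal H_i$ be the experiment in which the tasks after $i$ are weak. The experiments $\mathcal H_i$ and $\mathcal H_{i-1}$ differ only in the law of $Z_i$.

In both, $(O,\varsigma)$ is a function of $Z_i$ and
$$O'=(M_b,\ Z_J,\ \tilde u,\ \varsigma,\ M_{i-1},\ Z_{i+1},\dots,Z_n).$$
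The pair $(u,O')$ has the same law in both, and $Z_i$ is independent of $O'$ given $u$. By Lemma 5.2, $u$ is hidden from $O'$. Hence the law of $(u,O')$ is within negligible distance of one whose posteriors are diffuse.

By Corollary A.3, each replacement changes the law of $(O,\varsigma)$ by $O(D^{-m/2})$. Passing from $\mathcal H_n$ to $\mathcal H_{b'}$ therefore changes each side of (12) by $O(NY^qD^{-m/2})$. The constant $m$ here is arbitrary and unrelated to the one in (3). So it suffices to prove (12) in $\mathcal H_{b'}$, with $C_q$ independent of $m$.

**The experiment with a weak future.** Here $O$ is a function of $Z_I$ and
$$O''=(M_b,\ Z_{J\setminus I},\ \tilde u,\ Z_{b'+1},\dots,Z_n).$$
Again $u$ is hidden from $O''$, and $Z_I$ is independent of $O''$ given $u$. Up to negligible error, we may fix $O''$ with a diffuse posterior $\nu$. Then
$$\mathbb E[\chi F\mid O'']=\iint\chi\prod_{i\in I}(f^{j_i}\ell)_u(z_i)\ d\nu\,dQ^{\otimes I}.$$
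Restricting to typical stacks costs a negligible amount, since $|F|\le Y^q$. Lemma A.2 with $V=0$ and $\vartheta=D^{-3}$, together with (11), bounds the rest by
$$O\Big(Y^q\prod_ic_{j_i}\Big)\int|\chi|\,dQ^{\otimes I}+e^{1-D}.$$
Finally, $\ell\ge1-p$ implies $\int|\chi|\,dQ^{\otimes I}\le(1-p)^{-q}\,\mathbb E[|\chi|\mid O'']$. This proves (12).

**Moments.** Let $W=1+c_1|a|+\sqrt{c_2|a|}$. Expand $\big(\sum_ia_if_u(Z_i)/W\big)^q$ and apply (12) to each term with $\chi=W^{-q}\prod_ia_i^{j_i}$.

Consider a pattern with $r_1$ indices appearing once and $r_2$ indices appearing more often. Its terms satisfy
$$\sum|\chi|\prod_ic_{j_i}\le W^{-q}(c_1|a|)^{r_1}(c_2|a|)^{r_2}\le1,$$
because $r_1+2r_2\le q$. There are $O_q(1)$ patterns and at most $N^q$ negligible errors. The $q$-th moment is therefore $O_q(Y^q)$.

Since $Y=d^{o(1)}$ and $q$ is arbitrary, Markov's inequality gives $\sum_ia_if_u(Z_i)\le DW/3$ w.o.p. In the two cases, $W\le3(1+p|a|)$ and $W\le3(D^{-3}|a|+D^3)$ respectively. ∎

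## B Proof of Theorem 2

Put $\alpha=\epsilon^2/4$, and let $\mathcal G$ be the points of $\sqrt{\alpha/d}\,\mathbb Z^d$ in the unit ball. It has $e^{O(d)}$ points and is a $\sqrt\alpha$-net. Store each data entry with $O(\log d)$ bits.

Let $r_z(w)$ be the mean squared residual of $w$ on a stored task $z$, and put $\mathcal R_j(w)=s_j^2+\|w-w_j\|^2$. Take $t=O(\log k)$ large enough. For fixed $w\in\mathcal G$ and a task from component $j$, Bernstein's inequality gives $|r_z(w)-\mathcal R_j(w)|\le\alpha$ except with probability $k^{-3}$.

The learner keeps an initially empty list of pairs $(w,v')$. It runs one round for each level $v=0,\alpha,\dots,\lceil1/\alpha\rceil\alpha$:

1. Store $n_1=Cdk$ fresh tasks. Discard each task having $r_z(w)\le v'+4\alpha$ for some listed $(w,v')$.
2. Call $w\in\mathcal G$ *popular* if at least $n_1/(4k)$ remaining tasks have $r_z(w)\le v+2\alpha$.
3. Scan the popular points, adding $(w,v)$ whenever $w$ is farther than $1/4$ from all listed points.

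Enumerating $\mathcal G$ needs $O(d\log d)$ additional bits, so the resources are as stated.

We show that after round $v$ two properties hold. First, the listed pairs $(w,v')$ are matched to distinct components $j$, with $\|w-w_j\|\le\epsilon$ and $\mathcal R_j(w)\le v'+3\alpha$. Second, every component with $s_j^2\le v$ is matched.

At the start of round $v$, every unmatched component has $s_j^2>v-\alpha$. A task from a matched component survives step 1 with probability at most $k^{-3}$. For an unmatched $j$, every listed pair has $\mathcal R_j(w)>v'+(1/2-\epsilon)^2>v'+5\alpha$. Its tasks therefore survive with probability at least $1-k^{-2}$.

Suppose $\mathcal R_j(w)>v+3\alpha$ for all unmatched $j$. Then a task counts toward $w$ with probability at most $k^{-3}$. By Chernoff's bound, $w$ is popular with probability $e^{-\Omega(Cd)}$, and a union bound over $\mathcal G$ excludes all such points. So each popular $w$ has $\mathcal R_j(w)\le v+3\alpha$ for some unmatched $j$. This forces $\|w-w_j\|^2\le4\alpha=\epsilon^2$.

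Conversely, let $j$ be unmatched with $s_j^2\le v$. A task counts toward the net point nearest to $w_j$ with probability at least $(1-2k^{-2})/(2k)$. That point is popular except with probability $e^{-\Omega(Cd)}$.

Since $2\epsilon<1/4<1/2-2\epsilon$, step 3 adds exactly one point for each newly found component. Both properties follow, and after the last round all components are matched. Taking $C$ large makes the total failure probability at most $e^{-d}$. ∎

## C Proof of Theorem 3

If the new task comes from component $1$, the risk is at least $s_1^2=1$.

Suppose it comes from $j\ge2$. Append its $\tau\le A$ examples to the variable $O$ in the proof of Theorem 1. By Lemma 5.2, $u_j$ remains hidden. Given $O$, we may assume that $\hat y(x)$ is square integrable, and we put $v=\mathbb E_x[\hat y(x)x]$. Bessel's inequality gives
$$\mathbb E_{x,y}(\hat y-y)^2\ge\tfrac12+\|v-w_j\|^2.$$
The argument for Theorem 1 with $k'=1$ shows that $|\langle v,w_j\rangle|\le o(1)\|v\|$ w.o.p. Hence $\|v-w_j\|^2\ge\|w_j\|^2-o(1)=\frac12-o(1)$ w.o.p. Taking expectations completes the proof. ∎
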